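\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\blk}[1]{\mathsf{#1}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\lB}{\mathsf{B}}
\newcommand{\ext}{\operatorname{ext}}

\title{Limits of Stationary Points and Black-Box Two-Player Solvers\\ for Approximate Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extension technique turns a two-player $\epsilon$-Nash equilibrium algorithm into an $r$-player algorithm with guarantee $1-1/(r-2+\frac1{1-\epsilon})$. The LegoNE framework of Li, Li and Deng searches for better ways to compose such subroutines. Here, we bound what this search can find. We consider programs of any fixed length that mix the outputs of best responses, payoff maximizations and two-player subroutines, where each call may return any output that meets its specification. With a black-box two-player $\epsilon$-solver, $\epsilon\le1/2$, the extension technique is exactly optimal for every number of players. For $\epsilon\le3/10$ it stays exactly optimal when Tsaknakis--Spirakis stationary points and their duals are also available. With stationary points and no solver, no program has a guarantee below $1-7/(7r-4)$, which is within $1/((7r-4)(2r-1))$ of a known program. For three players the best guarantee thus lies between $10/17>0.588$ and $0.6$, so the guarantee $0.5+\delta$ reported with LegoNE cannot follow from the specifications of these blocks. For two players it lies between $5/16$ and $1/3$. The bounds cover all the building blocks listed for LegoNE except its zero-sum block.
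\end{abstract}

\section*{Introduction}

Computing a Nash equilibrium is PPAD-hard already for two players~\cite{DGP,CDT}, and much work has gone into the best additive error achievable in polynomial time. For two players, the strongest general results start from the stationary points of Tsaknakis and Spirakis~\cite{TS}. Deligkas, Fasoulakis and Markakis (DFM) reached $1/3+\delta$ by following a stationary point with best responses and mixing~\cite{DFM}. Li and Li recently reached about $0.30954+\delta$ with the help of a further linear program~\cite{LL}. Here $\delta>0$ is an arbitrarily small constant.

For more players, the classical tool is the \emph{extension technique}~\cite{BBM,BGR,HRS}. It solves the game of two players while the rest are held fixed, and then lets each remaining player mix in a best response. Starting from a two-player guarantee $\epsilon$, it gives
\begin{equation}\label{eq:ext}
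\ext_r(\epsilon)=1-\frac{1}{r-2+\frac1{1-\epsilon}}
\end{equation}
for $r$ players. The technique looks wasteful. It uses its two-player subroutine once, on one pair, although the subroutine could be run many times, on all pairs, against adaptively chosen strategies of the others.

Li, Li and Deng~\cite{LLD} made this larger design space precise. Their framework, LegoNE, describes each subroutine by a logical specification and compiles a composition of subroutines into an optimization problem whose value bounds its regret. A language model searching this space matched the guarantee $1/3+\delta$ for two players. For three players it produced a composition of stationary points, best responses and mixing with a reported guarantee of $0.5+\delta$, compared with $\ext_3(1/3)=0.6$. Later work cites this result as the three-player benchmark~\cite{LL,TDF}. How much more could longer programs and a better search achieve?

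Here, we show that compositions of these subroutines gain little or nothing over extension. If the two-player subroutine is a black box with guarantee $\epsilon\le1/2$, the best guarantee of any composition is exactly $\ext_r(\epsilon)$, for every $r$. For $\epsilon\le3/10$, adding stationary points changes nothing. In particular, stationary points without a black box cannot give a guarantee below $\ext_r(3/10)$, which is $10/17$ for three players. As in LegoNE, a guarantee must hold for all outputs that the specifications allow. LegoNE also has a block for solving auxiliary zero-sum games, which our results do not cover.

The proofs use explicit finite games in which the player who chooses the most recent action wins. Into this race we insert stationary points and approximate equilibria for every pair of players. Each of them lets two players gain at once. The main work is to show that independent randomization cannot collect this extra gain from many pairs more effectively than from one.

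\section*{Results}

\subsection*{Programs and Their Guarantees}

\paragraph{Building Blocks.}
Payoffs $u_1,\dots,u_r$ lie in $[0,1]$. The regret of player $i$ at a mixed profile $\x$ is $f_i(\x)=\max_a u_i(a,\x^{-i})-u_i(\x)$, and $f=\max_i f_i$. We consider the following blocks.
\begin{itemize}
\item $\blk{Random}$ returns an arbitrary strategy of a given player.
\item $\blk{MaxPayoff}$ takes a linear combination of the payoff functions and strategies for a possibly empty set of players. It returns strategies of the remaining players that maximize the combination. $\blk{BestResponse}$ is a special case.
\item $\blk{Solve}_\epsilon$ takes two players $i,j$ and strategies for all others. It returns $x^i,x^j$ such that $f_i,f_j\le\epsilon$ at the resulting profile.
\item $\blk{StationaryPoint}$ takes the same input. It returns $x^i,x^j$ and dual strategies $y^i,y^j$ that meet the specification in~\cite{LLD}, restated next.
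\end{itemize}
Suppress the fixed strategies of the other players. The specification says that $f_i(x^i,x^j)=f_j(x^i,x^j)$, that $y^i$ is a best response to $x^j$, that $y^j$ is a best response to $x^i$, and that for some $\rho\in[0,1]$ and all strategies $a$ of $i$ and $b$ of $j$,
\begin{equation}\label{eq:sp}
\begin{aligned}
f_i(x^i,x^j)\le{}&\rho\,\bigl[u_i(y^i,b)-u_i(a,x^j)-u_i(x^i,b)+u_i(x^i,x^j)\bigr]\\
&+(1-\rho)\bigl[u_j(a,y^j)-u_j(a,x^j)-u_j(x^i,b)+u_j(x^i,x^j)\bigr].
\end{aligned}
\end{equation}

\paragraph{Programs.}
A \emph{program} makes at most $T$ calls to these blocks, for some number $T$ that does not depend on the game. Every strategy that it passes to a block or returns must be a convex combination of strategies that earlier calls produced for the same player. There is no other restriction. The program may branch and randomize, and it may choose its calls and mixing coefficients with full knowledge of the game and unlimited computation. The LegoNE blocks $\blk{EqMix}$, $\blk{UniformMixing}$, $\blk{OptimalMixing}$ and $\blk{IfThenElse}$ are therefore available at no cost.

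A program has \emph{guarantee} $b$ if its output satisfies $f\le b$ in every game, for all block outputs that meet the specifications. This is the statement that the LegoNE analyzer is designed to certify.

\subsection*{Optimality of the Extension Technique}

\begin{theorem}\label{thm:main}
Let $r\ge2$ and $T\ge1$. Allow the blocks $\blk{Random}$, $\blk{MaxPayoff}$ and $\blk{Solve}_\epsilon$, in one of two settings:
\begin{enumerate}
\item[(a)] $0\le\epsilon\le1/2$, and $\blk{StationaryPoint}$ is not allowed;
\item[(b)] $0\le\epsilon\le3/10$, and $\blk{StationaryPoint}$ is allowed.
\end{enumerate}
There are a finite $r$-player game and a rule for answering calls within their specifications such that every run of every program with at most $T$ calls returns a profile with $f\ge\ext_r(\epsilon)$. The extension technique is a program with guarantee $\ext_r(\epsilon)$.
\end{theorem}

For example, take $\epsilon=0$. Exact two-player equilibria and stationary points, computed for any fixed number of adaptively chosen subgames, give exactly $1-1/(r-1)$.

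\subsection*{Consequences for LegoNE}

\paragraph{Any Number of Players.}
Call a program a \emph{stationary-point program} if it does not use $\blk{Solve}_\epsilon$. These programs include all compositions of the blocks listed in~\cite{LLD} other than $\blk{ZeroSumNE}$. The DFM algorithm followed by extension is one of them. Theorem~\ref{thm:main}(b) with $\epsilon=3/10$ shows that it is close to the best.

\begin{corollary}\label{cor:sp}
For every $r\ge2$, the infimum of the guarantees of $r$-player stationary-point programs lies between $1-\frac7{7r-4}$ and $1-\frac2{2r-1}$. These bounds differ by $\frac1{(7r-4)(2r-1)}$.
\end{corollary}

\paragraph{Three Players.}
No three-player stationary-point program has a guarantee below $10/17$. The text of~\cite{LLD} names $\blk{StationaryPoint}$, $\blk{BestResponse}$, $\blk{EqMix}$ and $\blk{OptimalMixing}$ as the blocks of its discovered algorithm. Provided that this algorithm does not also call $\blk{ZeroSumNE}$, its proof goal is false for the reported value $0.5+\delta$ whenever $\delta<3/34$.

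Indeed, our execution satisfies the published encoding of each block. It therefore gives a feasible point of value at least $10/17$ in any optimization problem soundly compiled from those encodings. We have not run the authors' code, and we do not identify the source of the discrepancy. A reader who only wants to check that $0.5$ is unattainable can use the short argument after Table~\ref{tab:score}, which gives $8/15$.

\paragraph{Two Players.}
A different choice of parameters gives a stronger bound for $r=2$.

\begin{theorem}\label{thm:two}
No two-player stationary-point program has a guarantee below $5/16$.
\end{theorem}

Since $5/16=0.3125$, no fixed amount of best responding and mixing after a stationary point can match the guarantee of~\cite{LL}. Some additional subroutine is necessary. Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|c}
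\toprule
&\multicolumn{2}{c|}{\textbf{Stationary-point programs}}&\textbf{With $\blk{Solve}_0$ added}\\
\textbf{Players}&Lower bound&DFM and extension&Exact optimum\\
\midrule
2&$5/16=0.3125$&$1/3\approx0.3333$&$0$\\
3&$10/17\approx0.5882$&$3/5=0.6000$&$1/2$\\
4&$17/24\approx0.7083$&$5/7\approx0.7143$&$2/3$\\
5&$24/31\approx0.7742$&$7/9\approx0.7778$&$3/4$\\
\bottomrule
\end{tabular}
\caption{\textbf{The room left for improvement.} The term $\delta$ is omitted from the known upper bounds.}\label{tab:results}
\end{table}

\section*{Discussion}

A search over stationary-point programs can improve the three-player guarantee $0.6$ by at most $1/85$, and the $r$-player guarantee by $O(1/r^2)$. Larger improvements need other blocks. A better two-player solver helps only through formula~\eqref{eq:ext}, as long as it is used as a black box. In particular, the guarantee $1-\sigma/r$ of Tang, Ding and Fang~\cite{TDF}, for a constant $\sigma>1$ and large $r$, is out of reach of our programs even with an exact two-player solver.

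The results have three limits. First, they do not cover $\blk{ZeroSumNE}$, the $\blk{SimpleMixing}$ block of~\cite{LL}, or descent over more than two players at once. Second, they concern what follows from the specifications. A particular implementation of descent might avoid the stationary points that we use, but proving this would require a stronger specification. Third, our games have size exponential in $T$, so they do not rule out algorithms whose number of calls is polynomial in the size of the game. Closing the intervals in Table~\ref{tab:results} remains open.

\section*{Methods}

Throughout, we write
\[
\omega=\frac{1-2\epsilon}{1-\epsilon}\in[0,1],\qquad\text{so that}\qquad \ext_r(\epsilon)=1-\frac1{r-\omega}.
\]

\subsection*{The Games}

\paragraph{Stages and Actions.}
A game is specified by a finite sequence of \emph{stages} and by parameters $g,s,\epsilon$. We use $(g,s)=(3/10,1/4)$ for Theorem~\ref{thm:main} and $(g,s)=(5/16,1/6)$ for Theorem~\ref{thm:two}. Stages only index the actions; the game is a one-shot game in normal form.

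A \emph{solo stage} is owned by one player. A \emph{pair stage} is owned by two players and is either a \emph{descent stage} or a \emph{solver stage}. A player chooses a stage that she owns and an action at that stage:
\begin{itemize}
\item at a descent stage, a primal action $\pp$ or a dual action $\dd$;
\item at a solver stage, the single action $\pp$;
\item at a solo stage, a labeling of all earlier pair stages by $\lA$ or $\lB$.
\end{itemize}
Player $i$ is \emph{addressed} if the latest stage chosen by the \emph{other} players is a pair stage that $i$ owns. The only other player at that stage is then its second owner $j$, and we say that $j$ addresses $i$ at that stage. Being addressed does not depend on one's own action.

\paragraph{Payoffs.}
Let $t$ be the latest stage chosen by any player. If only one player chooses it, we call her the \emph{leader}. There are three kinds of outcome, and all payoffs not mentioned are zero.
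\begin{itemize}
\item \textbf{Paired:} $t$ is a pair stage and both owners choose it. At a solver stage each gets $1-\epsilon$. At a descent stage they are paid by the first two rows of Table~\ref{tab:pay}, which form a symmetric game.
\item \textbf{Stranded:} $t$ is a pair stage and only one owner chooses it. Everyone gets zero.
\item \textbf{Solo:} $t$ is a solo stage. If the leader $i$ is not addressed, she gets $1$. If $j$ addresses her at stage $t'$, then $i$ and $j$ are paid by row $\lA$ or $\lB$ of Table~\ref{tab:pay}, according to $i$'s label for $t'$.
\end{itemize}
In a paired outcome, exactly the two owners of $t$ are addressed. In a stranded outcome, only the owners of $t$ can be addressed. In a solo outcome, only the leader can be addressed.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\toprule
Action of $i$&$j$ plays $\pp$&$j$ plays $\dd$\\
\midrule
$\pp$ at the same stage&$(1-g,\ 1-g)$&$(0,\ 1)$\\
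$\dd$ at the same stage&$(1,\ 0)$&$(2g,\ 2g)$\\
later solo action with label $\lA$&$(1,\ 0)$&$(3/4,\ 2g)$\\
later solo action with label $\lB$&$(1-s,\ 0)$&$(1,\ 2g-s)$\\
any other action&$(0,\ 0)$&$(0,\ 0)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Payoffs $(u_i,u_j)$ when $j$ addresses $i$ at a descent stage.} The outcomes in the last row are stranded.}\label{tab:pay}
\end{table}

\paragraph{Rounds.}
Each game consists of $rT+2$ \emph{rounds} of stages. For Theorem~\ref{thm:main}(b), a round has one solo stage for each player, followed by one descent stage and one solver stage for each pair. For Theorem~\ref{thm:main}(a), we omit the descent stages. For Theorem~\ref{thm:two}, the first round is a single descent stage, and each later round has one solo stage for each of the two players.

\subsection*{Answering the Calls}

\begin{lemma}\label{lem:answer}
In each of these games, any $T$ permitted calls can be answered within their specifications without using an action of the last round.
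\end{lemma}

\begin{proof}
Suppose that all strategies produced so far are supported on the first $k\ge1$ rounds. We answer the next call within the first $k+r$ rounds. The lemma then follows by induction.

For $\blk{Random}$, return an action of the first round.

For $\blk{MaxPayoff}$, take a pure maximizer. Its actions beyond round $k$ occupy at most $r$ rounds. Move these rounds, in order, to rounds $k+1,k+2,\dots$, and carry the labels along. Payoffs depend only on the order, kinds and owners of the chosen stages, the choices of $\pp$ or $\dd$, and the labels given to chosen stages. The moved actions therefore still form a maximizer.

For $\blk{Solve}_\epsilon$ on $i,j$, return $(\pp,\pp)$ at their solver stage in round $k+1$. Both players earn $1-\epsilon$, so both have regret at most $\epsilon$.

For $\blk{StationaryPoint}$ on $i,j$, return $x^i=x^j=\pp$ and $y^i=y^j=\dd$ at their descent stage in round $k+1$. In the game for Theorem~\ref{thm:two}, use the only descent stage. Any other players choose earlier stages, so Table~\ref{tab:pay} applies. Both regrets equal $g$, and $\dd$ is a best response to $\pp$. With $\rho=1/2$, the right side of~\eqref{eq:sp} equals $1-g+\frac12\eta_i(a)+\frac12\eta_j(b)$, where
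\[
\eta_i(a)=u_j(a,\dd)-u_j(a,\pp)-u_i(a,\pp)
\]
and $\eta_j$ is defined symmetrically. The value of $\eta_i$ is $2g-1<0$ in the first four rows of Table~\ref{tab:pay} and $0$ in the last. By linearity, the right side of~\eqref{eq:sp} is at least $1-g+(2g-1)=g$.
\end{proof}

\subsection*{From Regrets to Scores}

Put $q=s/(s+1/4)$ and $\gamma=q/4$. At a descent stage, let $\mm$ denote the mixture $(1-q)\pp+q\dd$. Rows $\lA$ and $\lB$ both earn $1-\gamma$ against $\mm$. We treat $\mm$ as an additional symbol at its stage, with payoffs given by linearity. From now on an \emph{outcome} $z$ is a profile of actions and such symbols. The \emph{score} of player $i$ is
\[
G_i(z)=u_i(z)+\gamma\cdot\mathbf 1[\text{$i$ is addressed by a player who plays }\mm].
\]

\begin{lemma}\label{lem:score}
Every mixed profile $\x$ that avoids the last round can be represented by a product distribution on outcomes such that $f_i(\x)\ge1-\E G_i$ for all $i$.
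\end{lemma}

\begin{proof}
Consider a descent stage and one of its owners $j$. Given that $j$ chooses this stage, her strategy is a mixture of $\pp$ and $\mm$, or a mixture of $\mm$ and $\dd$. Fix such a representation for every descent stage and each of its owners.

Let $i$ deviate to her solo stage in the last round. She gives label $\lB$ to each of her descent stages at which the other owner is represented by $\mm$ and $\dd$, and label $\lA$ to all other pair stages. On the support of the distribution, this deviation earns $1-\gamma$ when she is addressed by $\mm$, and $1$ otherwise. Its expected advantage over $u_i(\x)$ is thus $1-\E G_i$.
\end{proof}

It remains to find a player with a small expected score. For $(g,s)=(3/10,1/4)$ we have $q=1/2$ and $\gamma=1/8$, and the scores are those of Table~\ref{tab:score}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\toprule
&$\pp$&$\mm$&$\dd$\\
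\midrule
$\pp$&$(28,28)$&$(19,34)$&$(0,40)$\\
$\mm$&$(34,19)$&$(28,28)$&$(12,37)$\\
$\dd$&$(40,0)$&$(37,12)$&$(24,24)$\\
\midrule
$\lA$&$(40,0)$&$(40,12)$&$(30,24)$\\
$\lB$&$(30,0)$&$(40,7)$&$(40,14)$\\
\bottomrule
\end{tabular}
\caption{\textbf{The values $(40G_i,40G_j)$ for $g=3/10$ and $s=1/4$.} The upper rows are paired outcomes at a descent stage. The lower rows are solo outcomes in which $j$ addresses the leader $i$. All other players score zero.}\label{tab:score}
\end{table}

A first bound is already visible. If $\epsilon=3/10$, the scores sum to at most $7/5$ in every outcome. With three players, some expected score is then at most $7/15$, so $f\ge8/15>1/2$. This argument does not use independence, which is needed for the sharp bounds.

\subsection*{The Multi-Player Bound}

We first treat games without descent stages. The idea is that the stranded outcomes of one profitable stage pay for all earlier stages.

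\begin{lemma}\label{lem:solver}
Let $0\le\epsilon\le1/2$, and suppose that there are no descent stages. Under every product distribution, some player has expected score at most $1/(r-\omega)$.
\end{lemma}

\begin{proof}
Let $Z=\sum_kG_k-1$. Then $Z\le0$ on solo outcomes, $Z=-1$ on stranded outcomes, and $Z=1-2\epsilon$ on paired outcomes. If $\E Z\le0$, some expected score is at most $1/r$ and we are done.

Otherwise, let $t$ be the last stage such that the outcomes with latest stage $t$ contribute positively to $\E Z$. It is a solver stage, say of players $1$ and $2$. Let $h_i$ and $o_i$ be the probabilities that owner $i$ plays at $t$ and before $t$. Let $P$ be the probability that all other players play before $t$. The contribution of stage $t$ is
\[
P\bigl[(1-2\epsilon)h_1h_2-h_1o_2-h_2o_1\bigr]>0,
\]
which forces $h_1>o_1$. All earlier stages together contribute at most $Po_1o_2\le Ph_1o_2$. Hence
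\[
\E Z\le(1-2\epsilon)Ph_1h_2=\omega(1-\epsilon)Ph_1h_2\le\omega\,\E G_1 .
\]
So $(1-\omega)\E G_1+\sum_{k\ne1}\E G_k\le1$. The coefficients are nonnegative and sum to $r-\omega$.
\end{proof}

Descent stages are harder to handle. Inequality~\eqref{eq:sp} makes a dual action earn payoff against later best responses, so the gains from different stages interact. The Appendix proves that the same bound still holds.

\begin{theorem}\label{thm:score}
Let $(g,s)=(3/10,1/4)$ and $0\le\epsilon\le3/10$. For every sequence of stages and every product distribution on outcomes, some player has expected score at most $1/(r-\omega)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Answer the calls as in Lemma~\ref{lem:answer}. The returned profile avoids the last round. Lemma~\ref{lem:score}, combined with Lemma~\ref{lem:solver} in setting (a) or Theorem~\ref{thm:score} in setting (b), gives $f\ge1-1/(r-\omega)$.

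For the upper bound we recall the extension technique~\cite{BBM,BGR,HRS}. Fix strategies of players $3,\dots,r$ by $\blk{Random}$, and call $\blk{Solve}_\epsilon$ on players $1,2$. Suppose that players $1,\dots,k$ have regret at most $e$. Let player $k+1$ keep her strategy with probability $e'=1/(2-e)$ and play a best response otherwise. Her regret is at most $e'$. By convexity, the first $k$ regrets are at most $e'e+(1-e')=e'$. Since $1/(1-e')=1/(1-e)+1$, the final guarantee is $\ext_r(\epsilon)$.
\end{proof}

\subsection*{The Two-Player Bound}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Now $(g,s)=(5/16,1/6)$, so $q=2/5$ and $\gamma=1/10$. The only pair stage comes first, so no outcome is stranded. The values $(240G_1,240G_2)$ are on the left below. The outcomes in which only player $2$ plays a solo action are symmetric to the last two rows. If both play solo actions, the scores are $(1,0)$ or $(0,1)$. On the right are the resulting upper bounds on $Z=240(5G_1+7G_2)-1980$.
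\[
\begin{array}{c|ccc}
&\pp&\mm&\dd\\\hline
\pp&(165,165)&(123,195)&(0,240)\\
\mm&(195,123)&(165,165)&(60,228)\\
\dd&(240,0)&(228,60)&(150,150)\\
\lA&(240,0)&(240,60)&(180,150)\\
\lB&(200,0)&(240,44)&(240,110)
\end{array}
\qquad
\begin{array}{c|rrrr}
&\pp&\mm&\dd&\text{solo}\\\hline
\pp&0&0&-300&-300\\
\mm&-144&0&-84&0\\
\dd&-780&-420&-180&250\\
\text{solo}&-780&-360&-10&-300
\end{array}
\]
Let $n_i$ be the probability that player $i$ plays a solo action, and name the players so that $n_1\ge n_2$. Player $1$ plays $\dd$ with some probability $\pi\le1-n_1\le1-n_2$. Thus
\[
\E Z\le\pi\bigl[250n_2-180(1-n_2)\bigr]-300n_2^2 .
\]
If the bracket is nonpositive, then $\E Z\le0$. Otherwise,
\[
\E Z\le250n_2(1-n_2)-180(1-n_2)^2-300n_2^2\le0,
\]
because $250^2<4\cdot180\cdot300$. So some player has expected score at most $1980/(12\cdot240)=11/16$. Lemmas~\ref{lem:answer} and~\ref{lem:score} give $f\ge5/16$.
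\end{proof}

\section*{Related Work}

\paragraph{Extension and Small Supports.}
The extension technique appears in the work of Bosse, Byrka and Markakis~\cite{BBM}, Briest, Goldberg and R\"oglin~\cite{BGR}, and H\'emon, de Rougemont and Santha~\cite{HRS}. The last two papers show that $1-1/r$ is optimal for strategies of constant support, extending the two-player bound of Feder, Nazerzadeh and Saberi~\cite{FNS}. This value is the endpoint $\epsilon=1/2$ of Theorem~\ref{thm:main}(a). Support bounds do not give the other cases, because a two-player subroutine may return strategies of large support. The race underlying our games is the folklore game of naming the larger number. Chains of successive best responses also drive Conitzer's lower bound for fictitious play~\cite{Con}.

\paragraph{Tight Instances for Descent Methods.}
The closest earlier constructions are those of Chen, Deng, Huang, Li and Li~\cite{CDHLL}, who show that the analyses of the Tsaknakis--Spirakis and DFM algorithms are tight. Deng, Li and Li~\cite{DLL} formulate the search-and-mix view of such algorithms and also give a tight instance. We take from these papers the idea of building a game around a prescribed stationary point and dual solution. Their instances are for particular two-player algorithms. Ours apply to all continuations of bounded length, with repeated calls on all pairs among any number of players.

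\paragraph{Algorithms Using Other Blocks.}
Our model of programs is adapted from LegoNE~\cite{LLD}. The two-player algorithm of Li and Li~\cite{LL} uses dual strategies of an additional linear program, and a further improvement to about $0.30919$ is cited in~\cite{TDF}. The algorithm of Tang, Ding and Fang~\cite{TDF} performs descent over all players jointly. The algorithms of~\cite{LL,TDF} thus lie outside our model, and our bounds show that their guarantees cannot be reached by stationary-point programs.

\appendix
\section{Proof of the Score Inequality}

This appendix proves Theorem~\ref{thm:score}. Here $\omega\in[4/7,1]$ and $\gamma=1/8$. The proof has three steps.
\begin{itemize}
\item We cut the sequence of stages at a quantile, and reduce the weights of one or two players who often play after the cut.
\item We show that the pair stages after the cut are paid for by their own stranded outcomes, with at most one exception, and that the reduced weights leave a surplus.
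\item We show that this surplus pays for all stages before the cut.
\end{itemize}

\subsection{The Cut and the Weights}

Prepend one new solo stage for each player, and move a small positive probability of each player to her new stage. By continuity, it suffices to prove the theorem after this change.

Let $t^*$ be the last stage such that some player plays at or after $t^*$ with probability at least $2/3$. Call a stage \emph{late} if it is $t^*$ or later, and \emph{early} otherwise. A player is late or early according to the stage she chooses. The prepended stages are early, so we can define
\[
R_k=\frac{\Pr[k\text{ is late}]}{\Pr[k\text{ is early}]}<\infty,\qquad F=\Pr[\text{all players are early}]>0 .
\]
Let player $1$ have the largest odds $R_k$. Then $R_1\ge2$. A player who does not own $t^*$ has odds below $2$, so player $1$ owns $t^*$. Choose a set $K$ by the first of these rules that applies.
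\begin{enumerate}
\item If $t^*$ is a pair stage and its other owner $j$ has $R_j>0$ and $1/R_1+1/R_j\le1$, name that owner $2$ and let $K=\{1,2\}$.
\item If the second largest odds exceed $4/5$, name their player $2$ and let $K=\{1,2\}$.
\item Otherwise, let $K=\{1\}$.
\end{enumerate}
Call the players outside $K$ \emph{outsiders}. Let $R_*$ be their largest odds, or $0$ if there are none. An outsider who owns $t^*$ fails rule 1 and so has odds below $2$. Thus $R_*\le2$ always. If $|K|=1$, then $R_*\le4/5$. If $|K|=2$, then
\begin{equation}\label{eq:odds}
R_2>\tfrac45,\qquad\text{and}\qquad R_*\le R_2\ \text{ or }\ (R_1-1)(R_2-1)\ge1 .
\end{equation}

Give weight $W_k=1-\omega/|K|$ to each $k\in K$ and weight $W_k=1$ to each outsider. The weights are nonnegative and sum to $r-\omega$. It therefore suffices to prove that $\E X\le0$, where
\[
X=\sum_kW_kG_k-1 .
\]
A member of $K$ has weight at most $5/7$ if $|K|=2$, and at most $3/7$ if $|K|=1$. Substituting these values into Table~\ref{tab:score} gives the first two columns of bounds in Table~\ref{tab:X}. The last column follows from $(2-\omega)(1-\epsilon)=1$. In a stranded outcome at most two players score, each at most $1/8$, so $X\le-3/4$.

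\begin{table}[ht]
\centering
\begin{tabular}{ll|ccc}
\toprule
&&Solo, leader $i$&$i,j$ paired at&$i,j$ paired at\\
&&addressed by $j$&a descent stage&a solver stage\\
\midrule
any $K$&$i,j\notin K$&$7/20$&$2/5$&$1$\\
\midrule
$|K|=2$&$i\in K$, $j\notin K$&$19/140$&$1/5$&$1/2$\\
&$i\notin K$, $j\in K$&$1/4$&$1/5$&$1/2$\\
&$i,j\in K$&$0$&$0$&$0$\\
\midrule
$|K|=1$&$i=1$&$-11/140$&$3/56$&$0$\\
&$j=1$&$3/20$&$3/56$&$0$\\
\bottomrule
\end{tabular}
\caption{\textbf{Upper bounds on $X$.}}\label{tab:X}
\end{table}

\subsection{Credits and Charges}

Let $c=4/(7|K|)$, so that $c\le1-W_k$ for $k\in K$. Define the \emph{credit} $C$ of an outcome to be $c$ if all outsiders are early and some member of $K$ is late, and $0$ otherwise. Then
\begin{equation}\label{eq:credit}
\E C=cF\Bigl(\prod_{k\in K}(1+R_k)-1\Bigr).
\end{equation}
Consider a solo outcome whose leader is not addressed or is addressed by $\pp$. Only the leader scores, her score is at most $1$, and $C>0$ requires her to be in $K$. Hence $X+C\le0$ in such an outcome.

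In each outcome with a late player, we charge $X+C$ to pair stages as follows.
\begin{itemize}
\item In a paired outcome, charge it to the latest stage.
\item In a solo outcome, charge it to the stage at which the leader is addressed. If she is not addressed, the amount is nonpositive and we discard it.
\item In a stranded outcome with leader $k$, charge $W_kG_k$ to the stage at which $k$ is addressed, and charge the rest to the latest stage. If $k$ is not addressed, then $G_k=0$.
\end{itemize}
It follows that
\begin{equation}\label{eq:split}
\E X\le\E\bigl[X\cdot\mathbf 1[\text{all players early}]\bigr]+\E[\text{charges to early stages}]+\E[\text{charges to late stages}]-\E C .
\end{equation}

A pair stage $t$ is charged only if all non-owners play before $t$ and some owner $j$ plays at $t$. There are three possibilities for the other owner $i$.
\begin{itemize}
\item If $i$ plays before $t$, the charge is $W_iG_i-1+C$. This is at most $-7/8+C$ at a descent stage, and equals $-1+C$ at a solver stage.
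\item If $i$ plays at $t$, the charge is $X+C$.
\item If $i$ plays after $t$, we say that she \emph{overtakes} $j$. The charge is $X+C$ if her action is solo, and is $W_iG_i\le W_i/8$ otherwise. If $j$ plays $\pp$, as she must at a solver stage, the charge is nonpositive in both cases.
\end{itemize}

Define
\[
\Phi=\tfrac47R_1\quad\text{if }|K|=1,\qquad\qquad\Phi=\frac{10R_1+18R_2-8}{21}\quad\text{if }|K|=2 .
\]

\subsection{Late Stages}

For an owner $i$ of a late pair stage $t$, let $o_i,h_i,n_i$ be her probabilities of playing before, at and after $t$. By the choice of $t^*$,
\begin{equation}\label{eq:quant}
n_i\le2(o_i+h_i),\qquad\text{and}\qquad h_i+n_i\le2o_i\ \text{ if }t>t^* .
\end{equation}

\begin{lemma}\label{lem:late}
Every late pair stage has nonpositive expected charge, except possibly $t^*$ when its two owners form $K$.
\end{lemma}

\begin{proof}
Let $t$ have owners $i,j$. Let $D$ be its expected charge, given that all non-owners play before $t$. We use Table~\ref{tab:X} and the fact that $C=0$ whenever an outsider is late.

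\emph{Both owners are outsiders.} Then $t>t^*$. At a descent stage,
\[
D\le\tfrac7{20}\bigl[h_j(h_i+n_i)+h_i(h_j+n_j)\bigr]-\tfrac78(h_jo_i+h_io_j).
\]
At a solver stage, $D\le h_ih_j-h_jo_i-h_io_j$. Both bounds are nonpositive by~\eqref{eq:quant}.

\emph{Both owners are in $K$.} Paired and overtaking charges are at most $2/7$. The remaining charges are at most $-7/8+2/7<-4/7$. Hence
\begin{equation}\label{eq:KK}
D\le\tfrac27(h_ih_j+h_jn_i+h_in_j)-\tfrac47(h_jo_i+h_io_j),
\end{equation}
which is nonpositive by~\eqref{eq:quant} if $t>t^*$.

\emph{$|K|=2$, $i\in K$ and $j\notin K$.} At a descent stage,
\[
D\le\tfrac15h_ih_j+\tfrac{19}{140}h_jn_i+\tfrac14h_in_j-\tfrac78h_jo_i-\tfrac{33}{56}h_io_j .
\]
Substitute $n_i\le2(o_i+h_i)$. Since $\frac15+\frac{19}{70}<\frac12<\frac78-\frac{19}{70}$, we obtain
\begin{equation}\label{eq:KO}
D\le\tfrac12\bigl[h_ih_j+\tfrac12h_in_j-h_jo_i-h_io_j\bigr].
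\end{equation}
At a solver stage, $D\le\frac12h_ih_j-h_jo_i-\frac57h_io_j$, so~\eqref{eq:KO} holds as well.

There are $\alpha\ge0$ and $\beta\ge1/2$ with $\alpha+\beta\ge1$, $o_i\ge\alpha h_i$ and $o_j\ge\beta(h_j+n_j)$. If $t>t^*$, take $\alpha=\beta=1/2$. If $t=t^*$, then $i=1$ and rule 1 did not apply, so we can take $\alpha=1/R_1$ and $\beta=1-1/R_1$. Now $h_jo_i+h_io_j\ge(\alpha+\beta)h_ih_j+\beta h_in_j$, and~\eqref{eq:KO} gives $D\le0$.

\emph{$|K|=1$ and $i=1$.} Here
\[
D\le\tfrac3{56}h_1h_j+\tfrac3{56}h_jn_1+\tfrac3{20}h_1n_j-\tfrac78h_jo_1-\tfrac{17}{56}h_1o_j
\le h_1\bigl[\tfrac9{56}h_j+\tfrac3{20}n_j-\tfrac{17}{56}o_j\bigr],
\]
using $n_1\le2(o_1+h_1)$. Since $R_j\le4/5$, we have $o_j\ge h_j+n_j$, and so $D\le0$.
\end{proof}

\begin{lemma}\label{lem:surplus}
$\E C-\E[\textup{charges to late stages}]\ge F\Phi$.
\end{lemma}

\begin{proof}
Suppose first that the exception in Lemma~\ref{lem:late} does not occur. Then it suffices to show $\E C\ge F\Phi$. For $|K|=1$ this is~\eqref{eq:credit}. For $|K|=2$ it follows from~\eqref{eq:credit} and
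\[
\tfrac27(R_1+R_2+R_1R_2)-\Phi=\tfrac1{21}(R_1-2)(6R_2-4)\ge0 .
\]

Now suppose that the owners of $t^*$ form $K$. At this stage put $v_i=n_i/o_i$ for $i=1,2$, so that $h_i/o_i=R_i-v_i$. All non-owners are early with probability $F/(o_1o_2)$. By~\eqref{eq:KK}, the expected charge to $t^*$ is at most
\[
F\bigl[\tfrac27(R_1R_2-v_1v_2)-\tfrac47(R_1+R_2-v_1-v_2)\bigr].
\]
Subtracting this from~\eqref{eq:credit} leaves
\[
F\bigl[\tfrac67(R_1+R_2)-\tfrac87+\tfrac27(v_1-2)(v_2-2)\bigr].
\]
Since $n_i\le2/3$ and $1/o_i=1+R_i\le1+R_1$, each $v_i-2$ lies in $[-2,\frac23(R_1-2)]$. Their product is therefore at least $-\frac43(R_1-2)$. With this value the bracket equals $\Phi$.
\end{proof}

\subsection{Early Stages}

\begin{lemma}\label{lem:early}
$\E\bigl[X\cdot\mathbf 1[\textup{all players early}]\bigr]+\E[\textup{charges to early stages}]\le F\Phi$.
\end{lemma}

\begin{proof}
An early stage is charged only when exactly one player $k$ is late and she overtakes the player who addresses her. Let $z$ be an outcome in which all players are early and $k$ is addressed. Let $\xi_k(z)\ge0$ be the least nonnegative upper bound on the overtaking charge when $z_k$ is replaced by a late choice. Both $\xi_k$ and the event that $k$ is addressed depend only on $z_{-k}$. By independence, the left side of the lemma is at most $F\cdot\E[L\mid\text{all players early}]$, where
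\[
L(z)=X(z)+\sum_{k\text{ addressed in }z}R_k\,\xi_k(z).
\]
We show that $L(z)\le\Phi$ for every such $z$. The sum has at most two terms, and $\xi_k\le7/20$ for an outsider. Also $\Phi\ge8/7$ for both sizes of $K$. If $z$ is paired at a solver stage, both terms of the sum vanish and $L\le1$. We exclude this case from now on.

\emph{Case $|K|=1$.} If player $1$ is not addressed, then $L\le\frac25+2\cdot\frac45\cdot\frac7{20}<1$.

Suppose that she is addressed. By Table~\ref{tab:X}, $\xi_1\le\frac47-\frac{11}{140}$, so $R_1\xi_1\le\Phi-\frac{44}{280}$. It remains to bound the other terms of $L$ by $44/280$. If $z$ is solo, then player $1$ is the leader, nobody else is addressed, and $X\le0$. If $z$ is stranded, the other terms total at most $-\frac34+\frac45\cdot\frac7{20}<0$. If player $1$ is paired with $k$ at a descent stage, Table~\ref{tab:score} gives the following upper bounds.
\[
\begin{array}{c|ccc}
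\text{choice of player }1&\pp&\mm&\dd\\\hline
280\,X&15&15&-40\\
280\,\xi_k&0&36&42
\end{array}
\]
The bounds on $\xi_k$ also cover overtaking by a non-solo action, whose charge is at most $35/280$ against $\mm$ and is zero otherwise. Since $R_k\le4/5$, we get $280(X+R_k\xi_k)\le15+\frac45\cdot36<44$.

\emph{Case $|K|=2$.} For every addressed player, $\xi_k\le\frac{19}{140}+\frac27=\frac{59}{140}$. For an outsider addressed by a member of $K$, $\xi_k\le\frac14$. Suppose that $z$ is paired at a descent stage. According as zero, one or two of its owners are in $K$, the value $L$ is at most
\[
L_0=\tfrac25+\tfrac7{10}R_*,\qquad L_1=\tfrac15+\tfrac{59}{140}R_1+\tfrac14R_*,\qquad L_2=\tfrac{59}{140}(R_1+R_2).
\]
If $z$ is solo, then $L\le L_0$ when the leader is an outsider, and $L\le L_1$ when she is in $K$. If $z$ is stranded, we use $R_*\le2\le R_2+\frac65$ to get
\[
L\le-\tfrac34+\tfrac{59}{140}\bigl(R_1+R_2+\tfrac65\bigr)\le L_2 .
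\]
It remains to compare $L_0,L_1,L_2$ with $\Phi$. We have
\begin{align*}
420(\Phi-L_0)&=200R_1+360R_2-294R_*-328,\\
420(\Phi-L_1)&=23R_1+360R_2-105R_*-244,\\
420(\Phi-L_2)&=23R_1+183R_2-160 .
\end{align*}
The third line is positive because $R_1\ge2$ and $R_2>4/5$. For the first two lines we use~\eqref{eq:odds}.

If $R_*\le R_2$, they are at least $72+66R_2$ and $255R_2-198$, and both are positive.

Otherwise $(R_1-1)(R_2-1)\ge1$. Then $R_2>1$, and $R_1+R_2\ge4$ by the AM--GM inequality. Since $R_*\le2$, the first line is at least $800+160-588-328>0$. The second line is at least
\[
23(R_1-1)+360(R_2-1)-71\ge2\sqrt{23\cdot360}-71>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Substituting Lemmas~\ref{lem:surplus} and~\ref{lem:early} into~\eqref{eq:split} gives $\E X\le0$, that is, $\sum_kW_k\,\E G_k\le1$. The weights are nonnegative and sum to $r-\omega$, so $\E G_k\le1/(r-\omega)$ for some $k$.
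\end{proof}

\end{document}
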